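# Universal Iterative Learning of Trackable Trajectories for Control-Affine Systems: In Which Spaces Can the Inputs Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear time-invariant systems of relative degree one, Meng and Zhang showed that suitably designed iterative learning control (ILC) achieves perfect tracking with uniformly convergent inputs exactly when the specified trajectory is trackable. We determine how far this equivalence extends. We consider unknown, identically reset, locally Lipschitz control-affine plants whose finite escape, if any, is visible in the output.

Let $X$ be a Banach space of inputs that contains the constants and whose unit ball is uniformly integrable and Borel in $L^1$. We prove that measurable laws making the inputs converge in $X$ to a desired input, for every such plant and every trajectory trackable in $X$, exist if and only if $X$ is separable and has the Fatou property. Our law needs no model, relative degree or control direction, and uses one noise-free bit per trial. Among the spaces $L^r$, such laws exist exactly for $1<r<\infty$. No measurable law achieves uniform input convergence for all smooth realizable trajectories of a certain known bilinear plant.

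For $1<r<\infty$, a variant that measures error derivatives converges geometrically under an unknown vector relative degree. Over bounded Lipschitz classes, the optimal worst-case number of trials with error above $\varepsilon$ is $\exp(\varepsilon^{-1+o(1)})$.

## I. Introduction

Iterative learning control (ILC) improves the input of a system that repeats a finite-time task by using the errors of earlier trials [1], [2]. Its classical theorems often assume that the specified trajectory is *realizable*, that is, generated by a unique input. Meng and Wu [3] and Meng and Zhang [4] replaced this by *trackability*, which asks only that some input exist.

For continuous-time linear time-invariant systems of relative degree one, [4] gives algebraic trackability criteria. Under a spectral radius condition on the gain, it also shows that the inputs form a functional Cauchy sequence (FCS) in the uniform norm, and that tracking is perfect exactly for the trackable trajectories. Further linear criteria appear in [5], [6].

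The questions behind [4] do not depend on linearity. In their general form they are the following.

- **P1)** Is trackability by itself enough for learning? That is, can a law that knows nothing about the plant learn every trackable trajectory?
- **P2)** In which norms can the inputs of such a law converge together with the outputs?

Existing nonlinear results rely on additional structure. D-type ILC uses the relative degree and a gain matched to the plant [7]. Local Lipschitz continuity [8] and unknown control directions [9] have been handled for particular system classes. A recent model-free design assumes relative degree one and realizability [10]. Extremum-seeking ILC [11] admits global optimizers but concerns discrete time, where the input is finite-dimensional. To our knowledge, P1) and P2) have remained open for general continuous-time plants.

Our contributions are as follows. They concern the control-affine plants and input spaces defined in Section II.

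1. We construct one law under which the inputs form an FCS if and only if the trajectory is trackable. In that case the inputs converge to a desired input and the outputs converge uniformly. The construction works in every separable input space with the Fatou property and a uniformly integrable unit ball (Theorem 3).
2. We prove that separability and the Fatou property are necessary for measurable laws, and that $L^1$ admits no such law (Theorem 4). The uniform convergence of [4] already fails for a known four-state bilinear plant, even under realizability. The reason is that trackability by continuous inputs can be a non-Borel property (Theorem 2).
3. In $L^r$ with $1<r<\infty$, we recover geometric convergence under an unknown vector relative degree (Theorem 5). We also determine the worst-case number of trials up to a logarithmic factor in the exponent (Theorem 6).

Several ideas are borrowed. Discarding falsified candidates comes from universal and unfalsified adaptive control [12], [13] and from Lipschitz optimization [14], [15]. Our use of the first surviving branch of a tree is inspired by the basis theorems of [16]. Lemma 3 uses a standard Kadec renorming [17], and Lemma 2 is known from the theory of semi-embeddings [18]. The first part of Theorem 2 adapts the Dougherty–Kechris phenomenon that antidifferentiation is not Borel [19].

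Section II states the problem. Section III treats trackability criteria, and Section IV gives the law and its limits. Sections V and VI contain examples and conclusions.

*Notations:* Time is scaled to $[0,1]$, $|\cdot|$ is the Euclidean norm, and $C=C[0,1]$. For $u\in L^1$, let
$$\|u\|_*=\max_{t\in[0,1]}\Big|\int_0^t u(s)\,ds\Big|.$$
The middle-thirds Cantor set is $K$. We put $\psi(t)=4\max\{0,1-2t\}$ and $\chi(t)=\max\{0,2t-1\}$, so that $\int_0^1\psi=1$. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Statement

In trial $k=0,1,\dots$, the plant is
$$\dot x_k=f(t,x_k)+g(t,x_k)u_k,\qquad y_k=h(t,x_k),\qquad x_k(0)=x^0, \tag{1}$$
with $u_k(t)\in\mathbb R^p$ and $y_k(t)\in\mathbb R^q$. The state dimension, $x^0$, $f$, $g$ and $h$ are unknown. We always assume two conditions.

- **C1)** The maps $f,g,h$ are locally Lipschitz in $(t,x)$.
- **C2)** If the solution for an input in $L^1$ does not extend to $[0,1]$, then its output is unbounded.

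Condition C2) is a form of unboundedness observability [20]. It holds if there is no finite escape, and also if the state is measured.

A *task* is a plant together with a continuous trajectory $y_d$. For an input $u$, let $e=y_d-y$ and let $E(u)=\sup_t|e(t)|$, taken over the interval of existence. By C2), $E(u)=\infty$ exactly when the solution escapes. We call $u$ a *desired input* if $E(u)=0$.

An *input space* is a Banach space $X$ that is continuously embedded in $L^1[0,1]$, contains the constants, and has a closed unit ball that is Borel in $L^1$. We also write $X$ for $X^p$. Three properties of $X$ will matter.

- **C3)** $X$ is separable.
- **C4)** $X$ has the *Fatou property*: every $L^1$-limit of a bounded sequence in $X$ belongs to $X$.
- **C5)** The unit ball of $X$ is uniformly integrable.

Condition C5) holds whenever $X$ embeds in some $L^r$ with $r>1$.

**Definition 1.** A trajectory is *$X$-trackable* if it has a desired input in $X$, and *$X$-realizable* if it has exactly one. An *FCS in $X$* is a Cauchy sequence of inputs in the norm of $X$.

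**Definition 2.** An *ILC law* selects $u_k\in X$ deterministically from $y_d$ and the outputs of earlier trials. It is *measurable* if, whenever those trials were completed, $u_k\in L^1$ is a Borel function of the continuous functions $y_d,y_0,\dots,y_{k-1}$. It is *$X$-universal* if, for every $X$-trackable task with the given $p$ and $q$, the inputs converge in $X$ to a desired input.

*Problem statement.* Determine the input spaces that admit a measurable universal law, and construct such a law.

We use three preliminary lemmas, proved in the Appendix. The first shows in particular that a universal law achieves uniform output convergence.

**Lemma 1.** Let $u\in L^1$ and $M>0$. If $E(u)<\infty$, there are $L,\eta>0$ such that, whenever $\|v\|_1\le M$ and $\|v-u\|_*\le\eta$, the states and outputs for $v$ and $u$ differ by at most $L\|v-u\|_*$ on $[0,1]$. In all cases, $E(v_j)\to E(u)$ if $\{v_j\}$ is bounded in $L^1$ and $\|v_j-u\|_*\to0$.

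**Lemma 2.** The following are equivalent: C4) holds; $X$ is an $F_\sigma$ subset of $L^1$; $X$ has an equivalent norm whose unit ball is closed in $L^1$.

**Lemma 3.** Under C3)–C5), there are an equivalent norm $J$ on $X$ and finite sets $V_m\subset X$, $m\ge1$, with the following properties.

1. Every closed $J$-ball is compact for $\|\cdot\|_*$.
2. If $\|v_k-w\|_*\to0$ and $\limsup_k J(v_k)\le J(w)$, where $v_k,w\in X$, then $v_k\to w$ in $X$.
3. If $J(w)\le m$, some $v_m(w)\in V_m$ satisfies $\|v_m(w)-w\|_*\le2^{-m}$ and $J(v_m(w))\le J(w)$.
4. Distinct elements of $V_m$ are at least $2^{-m}$ apart in $\|\cdot\|_*$.

## III. Trackability Criteria

### A. Specific Criteria

Under C3)–C5), compactness reduces trackability to countably many tests.

**Theorem 1.** Let C3)–C5) hold. Then $y_d$ is $X$-trackable if and only if there is an integer $N\ge1$ such that, for every $m\ge N$, some $v\in V_m$ satisfies
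$$J(v)\le N,\qquad E(v)\le m2^{-m}.$$
In particular, the $X$-trackable trajectories of a fixed plant form an $F_\sigma$ subset of $C^{}([0,1];\mathbb R^q)$.

No such criterion exists for continuous inputs or for integrable inputs. Consider the bilinear plant
$$\dot x_1=x_2,\quad \dot x_2=u_1,\quad \dot x_3=x_2u_2,\quad \dot x_4=x_1u_2-x_3,\qquad y=(x_1,x_4), \tag{2}$$
with $x(0)=(1,0,0,0)$, and the polynomial plant
$$\dot x_i=u_i\ \ (1\le i\le4),\quad \dot x_5=x_1u_4-x_2x_4u_5,\qquad y=(x_1,x_2,x_3,x_3x_4,x_5), \tag{3}$$
with $x(0)=(0,0,0,1,0)$. Here subscripts denote components. Neither plant has finite escape.

**Theorem 2.**

1. For (2), the smooth $C$-trackable trajectories form a non-Borel subset of $C^\infty$. Moreover, no Borel function on $C^\infty$ returns the terminal value $u_{d,2}(1)$ of the continuous desired input for every smooth $C$-realizable trajectory.
2. For (3), the smooth $L^1$-trackable trajectories form a non-Borel subset of $C^\infty$.

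*Remark 1.* Any criterion built by countable logical operations from continuous functionals of $y_d$ and its derivatives describes a Borel set. This includes initial conditions, differential equations, rank conditions and convergence tests. Theorem 2 excludes all such criteria for these plants.

### B. Technical Proofs

We use four classical facts from [21].

- **F1)** (Theorem 22.4) No single Borel class contains all Borel subsets of $[0,1]$. Hence no Borel subset of a Polish space has every Borel subset of $[0,1]$ as a continuous preimage.
- **F2)** (Section 27.C) The subsets of $\mathbb Q$ containing no infinite increasing sequence form a non-Borel subset of $2^{\mathbb Q}$.
- **F3)** (Theorem 21.18) If a Borel subset $A$ of a Polish space is not $F_\sigma$, there is a continuous injection of $K$ into that space such that the points mapped outside $A$ form a countable dense subset of $K$.
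- **F4)** (Section 27.B) If $Q\subset K$ is countable and dense, the nonempty compact subsets of $Q$ form a non-Borel set in the Hausdorff metric.

*Proof of Theorem 1.* If $w\in X$ is a desired input, Lemmas 1 and 3 give $E(v_m(w))\le L2^{-m}\le m2^{-m}$ for all large $m$, with $J(v_m(w))\le J(w)$. Conversely, the inputs in the criterion have a $\|\cdot\|_*$-cluster point in $X$, which is a desired input by Lemma 1. For fixed $N$ and $m$, the criterion defines a closed set of trajectories. ∎

*Proof of Theorem 2, part 1.*

*Step 1: Encoding Borel functions.* Call $\varphi:[0,1]\to\mathbb R$ *encodable* if there are a countable compact set $Z\subset[0,1]$ containing $0$ and $1$, and a uniformly bounded family of continuous functions $w_\alpha$, $\alpha\in[0,1]$, such that:

- $w_\alpha(0)=0$ and $w_\alpha(1)=\varphi(\alpha)$;
- on each component of $[0,1]\setminus Z$, the function $w_\alpha$ is affine, with a slope that is continuous in $\alpha$.

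Continuous functions are encodable by $w_\alpha(t)=t\varphi(\alpha)$. Encodings can be scaled. They can also be concatenated, by running them on consecutive subintervals, each starting from the final value of the previous one. Thus encodable functions form a vector space.

Concatenating $n$ copies of $w_\alpha/n$, with $n$ large, gives for any $\eta>0$ an encoding satisfying
$$|w_\alpha(t)|\le|\varphi(\alpha)|+\eta. \tag{4}$$

Let $\varphi_j\to\varphi$ pointwise, where the $\varphi_j$ are uniformly bounded and encodable, and $\varphi_0=0$. On $[1-2^{-j},1-2^{-j-1}]$, place an encoding of $\varphi_{j+1}-\varphi_j$ satisfying (4) with $\eta=2^{-j}$. The infinite concatenation is uniformly bounded and tends to $\varphi(\alpha)$ as $t\to1$. So encodable functions are closed under bounded pointwise limits, and therefore include every bounded Borel function.

*Step 2: Prescribing slopes through the plant.* Let $Z\subset[1/2,1]$ be countable and compact, with $1/2,1\in Z$. Let $I_0=[0,1/2),I_1,\dots$ be the components of $[0,1]\setminus Z$. Prescribe continuous slopes $s_j(\alpha)$, with $s_0=0$.

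Choose smooth $a_j\ge0$, positive exactly on $I_j$, with $a_0(0)=1$, $\dot a_0(0)=0$ and
$$\|a_j\|_{C^j}\big(1+\max_\alpha|s_j(\alpha)|\big)\le2^{-j},\qquad j\ge1.$$
Put
$$a=\sum_ja_j,\qquad b_\alpha=\sum_js_j(\alpha)a_j,\qquad y^\alpha(t)=\Big(a(t),\int_0^t(t-s)b_\alpha(s)\,ds\Big).$$
Then $\alpha\mapsto y^\alpha$ is continuous into $C^\infty$. A continuous input $(u_1,w)$ generates $y^\alpha$ if and only if $u_1=\ddot a$ and
$$G(t):=a(t)w(t)-\int_0^t\dot a\,w-\int_0^tb_\alpha=0\quad\text{for all }t.$$

If $G=0$, then $w(0)=0$, and $w$ is $C^1$ off $Z$ with $a\dot w=b_\alpha$. Hence $w$ has slope $s_j(\alpha)$ on $I_j$.

Conversely, let $w$ be continuous with these slopes and $w(0)=0$. Then $G'=0$ off $Z$. At $t\in Z$ we have $a(t)=b_\alpha(t)=0$, and continuity of $w$ gives $(aw)'(t)=\dot a(t)w(t)$. So $G'=0$ everywhere, and $G=0$.

On any interval $[0,t]$ there is at most one such $w$. Indeed, the difference of two of them is continuous and has countable range, so it is constant.

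*Step 3: Conclusion.* Let $A\subset[0,1]$ be Borel. Place an encoding of $\mathbf 1_A$ on $[1/2,1]$. By Step 2, every $y^\alpha$ is $C$-realizable, with $u_{d,2}(1)=\mathbf 1_A(\alpha)$. If a Borel function $\Phi$ always returned this value, every Borel set $A$ would be a continuous preimage of $\{\Phi=1\}$, contradicting F1).

Next, concatenate infinitely many encodings of $\mathbf 1_A$ on subintervals of $[1/2,1)$ accumulating at $1$, the $j$th satisfying (4) with $\eta=2^{-j}$. The resulting function tends to $0$ at $t=1$ if $\alpha\notin A$, and is unbounded otherwise. Thus $y^\alpha$ is $C$-trackable exactly when $\alpha\notin A$. By F1), the trackable set is not Borel. ∎

*Proof of Theorem 2, part 2.* Let $I_1,I_2,\dots$ be the bounded gaps of $K/2$. They are ordered like $\mathbb Q$ and have full measure in $[0,1/2]$.

Choose smooth nonzero $b_i\ge0$ supported in a compact interval $I_i'\subset I_i$. Choose smooth $a_i\ge0$, positive exactly on $I_i$. Scale them so that both have $C^i$-norm at most $2^{-i}$ and $\int_{I_i} b_i/a_i\ge1$. Let $\omega$ be smooth, zero on $[0,1/2]$ and positive afterwards. For a set $S$ of indices, put
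$$a=\sum_ia_i,\qquad b_S=\sum_{i\in S}b_i,\qquad y^S=(a,b_S,\omega,0,0).$$
The map $S\mapsto y^S$ is continuous. The trajectory $y^S$ is $L^1$-trackable if and only if there are an absolutely continuous $z=x_4$ and $u_5\in L^1$ with
$$z(0)=1,\qquad z=0\text{ on }[1/2,1],\qquad a\dot z=b_S\,z\,u_5\ \text{ a.e.} \tag{5}$$

Suppose $S$ contains a sequence of gaps increasing to a time $t_*$. Let $u_5=-1$ on these gaps and $u_5=0$ elsewhere. Before $t_*$, let $z$ solve the linear equation in (5), remaining constant off these gaps. It decreases by a factor of at least $\exp(1)$ in each of them. Setting $z=0$ from $t_*$ onward gives an absolutely continuous solution of (5).

Suppose instead that $S$ contains no such sequence. Assume (5) holds, and let $t_*>0$ be the first zero of $z$. Among the $I_i'$ with $i\in S$ that meet $[0,t_*)$, there is a last one, or there is none. So some interval $(t_*-\eta,t_*)$ meets at most one of them. On that interval $\dot z=\kappa z$ with $\kappa\in L^1$, which forces $z(t_*)\ne0$, a contradiction.

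Thus $y^S$ is trackable exactly when $S$ contains an infinite increasing sequence, and F2) applies. ∎

## IV. Trackability-Based ILC Synthesis

### A. Trackability-Based ILC Results

Assume C3)–C5), and fix any nominal input $\bar u\in X$. The law works in stages $N=1,2,\dots$, each of which searches a tree.

A *node* of level $m\ge N$ in stage $N$ is a list $((\beta_N,v_N),\dots,(\beta_m,v_m))$ such that, for all indices $i,j$,
$$\begin{gathered}v_j\in V_j,\qquad \beta_j\in2^{-j}\mathbb Z,\qquad J(v_j)\le\beta_j,\\ N\ge\beta_N\ge\dots\ge\beta_m,\qquad \|v_i-v_j\|_*\le2^{-i}+2^{-j}.\end{gathered} \tag{6}$$
We call $\beta_j$ a *budget*. The children of a node are its extensions by one pair, and the nodes of level $N$ are the children of an empty root. Each node has finitely many children. They are ordered by increasing last budget, with ties broken in a fixed way.

To *test* a node, run one trial with input $\bar u+v_m$. The node *passes* if
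$$E(\bar u+v_m)\le m2^{-m}. \tag{7}$$

**Updating law.** In stage $N$, test the nodes in depth-first order, visiting the children of a node only if it passed. If this search ends, begin stage $N+1$.

The law is measurable and uses only the bit (7). A trial may be stopped as soon as its tolerance is exceeded.

**Theorem 3.** Let $X$ satisfy C3)–C5). For every task satisfying C1) and C2), the following are equivalent under this law:

1. $y_d$ is $X$-trackable;
2. $\{u_k\}$ is bounded in $X$;
3. $\{u_k\}$ is an FCS in $X$;
4. $u_k$ converges in $X$ to a desired input, and $y_k\to y_d$ uniformly.

As $\bar u$ ranges over $X$, the limits obtained are exactly the desired inputs in $X$.

*Remark 2.* The last condition in (6) gives only weak convergence. Convergence in norm comes from the order of the budgets, which prevents the inputs from retaining oscillations that do not affect the output. For $X=L^r$ with $1<r<\infty$, Theorem 3 allows $J=\|\cdot\|_r$ and sets $V_m$ of step functions. This is because $L^r$ is uniformly convex, and averaging on a grid followed by rounding toward zero does not increase the norm.

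The next theorem gives the converse.

**Theorem 4.**

1. If an input space $X$ fails C3) or C4), no measurable law is $X$-universal for $p=2$, $q=1$.
2. No measurable law, even one designed for the known plant (3), makes the inputs converge in $L^1$ to a desired input for every smooth $L^1$-trackable trajectory.
3. No measurable law with continuous inputs, even one designed for the known plant (2), makes them converge pointwise to the continuous desired input for every smooth $C$-realizable trajectory.

**Corollary 1.** For an input space satisfying C5), measurable universal laws exist for all $p,q$ if and only if the space is separable and has the Fatou property. Among the spaces $L^r$, $1\le r\le\infty$, they exist exactly for $1<r<\infty$.

| Input space | Measurable universal laws | Reason |
|---|---|---|
| $L^r$, $W^{j,r}$ ($1<r<\infty$), $L\log L$ | Yes | Theorem 3 |
| $C$, $C^j$, $W^{1,1}$ | No | C4) fails |
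| $L^\infty$, Hölder spaces, $BV$ | No | C3) fails |
| $L^1$ | No | Theorem 4, part 2 |

*Remark 3.* Taking $X=W^{1,2}$ gives uniformly convergent inputs whenever some desired input has a square-integrable derivative. Theorem 4 shows that continuity of the desired input is not enough, even when that input is unique.

### B. Further Discussions

The output part of Theorem 3 tolerates iteration-varying measurement errors of known size.

**Corollary 2.** Let C3)–C5) hold, and let $y_d$ be $X$-trackable. Suppose $E(u_k)$ is measured with an arbitrary error of at most $\delta$, and add $\delta$ to the tolerance in (7). Then $\{u_k\}$ is bounded in $X$ and converges in $\|\cdot\|_*$, and $\lim_kE(u_k)\le2\delta$.

For the rest of this subsection, let $X=L^r$ with $1<r<\infty$. Strong convergence of the inputs lets the search hand over to a classical D-type law. We use the following form of the vector relative degree condition.

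- **C6)** There are integers $\varrho_1,\dots,\varrho_q\ge1$ and locally Lipschitz maps $A,M$ such that every solution on $[0,1]$ has output components $y_i\in W^{\varrho_i,1}$ with
$$Dy:=\big(y_1^{(\varrho_1)},\dots,y_q^{(\varrho_q)}\big)=A(t,x)+M(t,x)u.$$
The lower derivatives at $t=0$ do not depend on $u$. The matrix $M$ has full rank along the state trajectory of every desired input in $L^r$.

Consider all pairs consisting of such a differentiation operator and a $p\times q$ polynomial matrix in $t$ with rational coefficients. Enumerate them as $(D_\nu,\Gamma_\nu)$, $\nu\ge1$, with each pair occurring infinitely often. Put
$$R_\nu(u)=E(u)+\|D_\nu e\|_r+\|\Gamma_\nu D_\nu e\|_r,$$
with $R_\nu=\infty$ if the derivatives do not exist in $L^r$.

After the $k$th search trial, with input $u$, take the least unused $\nu\le k$ with $R_\nu(u)\le4^{-\nu}$, if there is one. Mark it as used and start the *run*
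$$w_0=u,\qquad w_{i+1}=w_i+\Gamma_\nu D_\nu e(w_i). \tag{8}$$
Continue while $R_\nu(w_i)\le2^{-\nu-i}$. At the first violation, resume the search.

**Theorem 5.** The modified law satisfies the four equivalences of Theorem 3. If $y_d$ is $L^r$-trackable and C6) holds, then for all large $k$,
$$\|u_k-u_\infty\|_r+E(u_k)\le c\,2^{-k},$$
where $c$ depends on the task. The law needs no knowledge of $\varrho_i$, $A$ or $M$.

Without such structure, no law can be fast. For $\Lambda\ge3$, let $\mathcal T_\Lambda$ be the class of tasks with $x^0=0$, with $f,g,h$ globally $\Lambda$-Lipschitz, with $|f(0,0)|,|g(0,0)|\le\Lambda$, and with a desired input satisfying $\|u_d\|_r\le\Lambda$.

**Theorem 6.** There are $c_1=c_1(\Lambda,p,r)$ and $c_2>0$ such that the following hold for all small $\varepsilon>0$.

1. On every task in $\mathcal T_\Lambda$, the law of Theorem 3, with $\bar u=0$ and the sets of Lemma 3, has at most $\exp(c_1\varepsilon^{-1}\log\varepsilon^{-1})$ trials with $E(u_k)>\varepsilon$.
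2. For every ILC law, there is a task in $\mathcal T_\Lambda$ on which the first $\lfloor\exp(c_2/\varepsilon)\rfloor$ trials all have $E(u_k)>\varepsilon$.

### C. FCS-Induced Convergence Analysis

*Proof of Theorem 3.* Write $\bar E(v)=E(\bar u+v)$. Call an infinite branch *passing* if all its nodes satisfy (7). By König's lemma, a stage never ends if and only if it has a passing branch.

*Step 1: Desired inputs give passing branches.* Suppose $w\in X$ and $\bar E(w)=0$. Put
$$\beta_j(w)=2^{-j}\lceil2^jJ(w)\rceil,$$
which is nonincreasing in $j$. By Lemmas 1 and 3, there is an integer $j_0(w)\ge\max\{1,J(w)\}$ such that
$$\bar E(v_j(w))\le j2^{-j}\qquad\text{for all }j\ge j_0(w). \tag{9}$$
For $N\ge j_0(w)$, the pairs $(\beta_j(w),v_j(w))$, $j\ge N$, satisfy (6) and form a passing branch. So trackability implies that some stage never ends.

*Step 2: An unending stage gives a desired input.* Suppose stage $N$ never ends. Let $(\beta_j,v_j)_{j\ge N}$ be its first passing branch, obtained by choosing at each level the first child that lies on a passing branch. Let $\sigma_m$ be its node of level $m$.

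By König's lemma, the search spends finitely many trials below earlier children. Hence, for each $m$, all sufficiently late trials test descendants of $\sigma_m$.

By (6), $\{v_j\}$ is $\|\cdot\|_*$-Cauchy in the compact set $\{J\le N\}$. Its limit $w\in X$ satisfies
$$\|v_j-w\|_*\le2^{-j},\qquad J(w)\le\beta:=\lim_j\beta_j. \tag{10}$$
Lemma 1 and (7) give $\bar E(w)=0$.

*Step 3: The limiting budget equals $J(w)$.* Suppose $J(w)<\beta$. Choose $m\ge\max\{N,j_0(w)\}$ so large that
$$\beta_{m+1}(w)<\beta\le\beta_{m+1}\le\beta_m.$$
Extend $\sigma_m$ by the pairs $(\beta_j(w),v_j(w))$, $j>m$. For $i\le m<j$, (10) gives $\|v_i-v_j(w)\|_*\le2^{-i}+2^{-j}$, so the extension satisfies (6). It is passing by (9). Its node of level $m+1$ has a smaller budget than $\sigma_{m+1}$, and so precedes it. This contradicts the choice of the branch. Hence $\beta=J(w)$.

*Step 4: All inputs converge.* If trial $k$ tests a descendant of $\sigma_m$, then (6) and (10) give
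$$\|u_k-\bar u-w\|_*\le3\cdot2^{-m},\qquad J(u_k-\bar u)\le\beta_m.$$
Thus $\|u_k-\bar u-w\|_*\to0$ and $\limsup_kJ(u_k-\bar u)\le J(w)$. Lemma 3 gives $u_k\to\bar u+w$ in $X$, and Lemma 1 gives $E(u_k)\to0$. This proves that statement 1 implies statement 4.

*Step 5: The remaining claims.* Clearly statement 4 implies 3, and 3 implies 2. If $y_d$ is not trackable, every stage ends by Step 2. Stage $N$ then tests all its nodes of level $N$. One of these approximates a constant input of $J$-norm $N$ within $2^{-N}$ in $\|\cdot\|_*$. So the inputs are unbounded in $\|\cdot\|_*$, and hence in $X$.

Finally, if $\bar u$ is itself desired, the first branch of stage $1$ consists of the pairs $(0,0)$ and is passing. Then $u_k\equiv\bar u$. ∎

*Proof of Theorem 4.* We begin with an observation. Suppose a family of tasks without finite escape is parametrized by a Polish space. Suppose that $y_d$ is continuous in the parameter, and that the output is jointly continuous in the parameter and in $u\in L^1$. For a measurable law, induction shows that each $u_k$ is Borel in the parameter.

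The norm of $X$, extended by $+\infty$, is Borel on $L^1$. Hence the parameters for which $\{u_k\}$ is an FCS in $X$ and $E(u_k)\to0$ form a Borel set. By Lemma 1, all these parameters are $X$-trackable. Therefore:

> If the law converges in $X$ to a desired input on every $X$-trackable task of the family, then the $X$-trackable parameters form a Borel set.

Part 2 now follows from Theorem 2. For part 3, evaluation at $t=1$ is a limit of averages on continuous inputs. So $\limsup_ku_{k,2}(1)$ is a Borel function of $y_d$, which Theorem 2 forbids.

For part 1, let $\xi\mapsto w_\xi$ be a continuous map from $K$ into scalar $L^1$, and define the compact set
$$H=\Big\{\Big(t,\ \xi t,\ \int_0^tw_\xi\Big):t\in[0,1],\ \xi\in K\Big\}.$$
For a Lipschitz function $\varphi:\mathbb R\to[0,\infty)$, consider the task $y_d=0$ for the plant
$$\begin{gathered}\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=\psi(t)u_1,\qquad x(0)=0,\\ y=\operatorname{dist}\big((t,x_1,x_2),H\big)+\chi(t)\varphi(x_3).\end{gathered} \tag{11}$$
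If $y=0$, the continuous function $x_1(t)/t$ on $(0,1]$ takes values in $K$, so it is constant. It follows that the desired inputs in $L^1$ are exactly
$$(\xi,w_\xi)\quad\text{with }\xi\in K,\ \varphi(\xi)=0. \tag{12}$$
Note also that a trial depends on $\varphi$ only through the number $\varphi(x_3(1))$.

*Case 1: C4) fails.* By Lemma 2 and F3), we can choose $w_\xi$ so that $Q=\{\xi:w_\xi\notin X\}$ is countable and dense. For nonempty compact $Z\subset K$, take $\varphi=\operatorname{dist}(\cdot,Z)$. By (12), the task is $X$-trackable exactly when $Z\not\subset Q$. This set of parameters is not Borel by F4), so the observation excludes a universal law.

*Case 2: C4) holds and C3) fails.* By Lemma 2, assume that the unit ball of $X$ is closed in $L^1$. There are $\eta>0$ and a bounded uncountable set $\mathcal A\subset X$ whose points are more than $\eta$ apart. After deleting countably many points, $\mathcal A$ has no isolated point in the separable space $L^1$.

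The relation $\|u-v\|_X>\eta$ is open in $L^1\times L^1$. We may therefore repeatedly split an $L^1$-ball centered in $\mathcal A$ into two smaller closed balls centered in $\mathcal A$, with radii tending to zero, so that points in different balls satisfy this relation. This gives a continuous map $\xi\mapsto w_\xi$ into the $L^1$-closure of $\mathcal A$, which lies in $X$, with
$$\|w_\xi-w_{\xi'}\|_X>\eta\qquad(\xi\ne\xi'). \tag{13}$$

Fix any law. For each binary word $s$ of length $k$, we construct a basic interval $P_s$ of $K$ of length $9^{-k}$ and a $32$-Lipschitz function $\varphi_s\ge9^{-k}$. The function will equal $9^{-k}$ within distance $9^{-k}/4$ of $P_s$. Start with $P_\emptyset=[0,1]$ and $\varphi_\emptyset=1$.

Given $s$, run the law on (11) with $\varphi_s$, and let $z$ be the value of $x_3(1)$ in trial $k$. The interval $P_s$ contains four basic intervals of length $\ell=9^{-k-1}$, whose open $\ell/2$-neighborhoods are disjoint. Choose two of them, $P_{s0}$ and $P_{s1}$, whose neighborhoods avoid $z$. Obtain $\varphi_{si}$ by subtracting from $\varphi_s$ the trapezoidal function equal to $8\ell$ within distance $\ell/4$ of $P_{si}$ and to zero beyond distance $\ell/2$. The required properties persist, and no later modification changes the value at $z$.

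Along each infinite binary word $\alpha$, the functions converge to a Lipschitz function $\varphi_\alpha$ with a single zero $\xi_\alpha\in K$. Distinct words give distinct zeros. By induction on $k$, trials $0,\dots,k$ for $\varphi_\alpha$ coincide with those for $\varphi_s$, where $s$ is the prefix of $\alpha$ of length $k$.

Thus the law applies only countably many inputs over this entire family of tasks. By (12) and (13), their unique desired inputs form an uncountable separated set in $X$. These cannot all be limits of a countable set. ∎

Corollary 1 combines Theorems 3 and 4.

*Proof of Corollary 2.* The nodes in Step 1 of the proof of Theorem 3 pass whenever they are tested, so some stage never ends. The nodes whose subtrees the search never leaves form a branch with $\bar E(v_m)\le m2^{-m}+2\delta$. As in Steps 2 and 4, the inputs are bounded and converge in $\|\cdot\|_*$ to $\bar u+w$, where $\bar E(w)\le2\delta$. Lemma 1 finishes the proof. ∎

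*Proof of Theorem 5.* If a run never stops, its steps and errors are at most $2^{-\nu-i}$. It then converges at the asserted rate to a desired input.

Suppose all runs stop. The search is then carried out in full. Each input of run $\nu$ lies within $2^{1-\nu}$ of the search input that started it, and each $\nu$ is used at most once. Hence the equivalences follow from Theorem 3 and Lemma 1.

It remains to show that all runs cannot stop when $y_d$ is trackable and C6) holds. Suppose they do. Let $u_*$ be the limit of the search inputs, and let $M_*(t)$ be the matrix $M$ along its state trajectory. Approximating the pseudoinverse of $M_*$, choose a rational polynomial matrix $\Gamma$ with
$$\max_t|I-M_*\Gamma|\le\tfrac14\ \ \text{if }q\le p,\qquad \max_t|I-\Gamma M_*|\le\tfrac14\ \ \text{if }q>p.$$

Let $u,u'$ lie within a small $L^r$-distance $\eta$ of $u_*$. By Lemma 1, their states are within $c\eta$ of the state for $u_*$. Gronwall's inequality gives $|x'(t)-x(t)|\le c\int_0^t|u'-u|$. Therefore $\rho=De(u)-De(u')-M_*(u'-u)$ satisfies
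$$|\rho(t)|\le c\eta\,|u'(t)-u(t)|+c\,(1+|u(t)|)\int_0^t|u'-u|.$$
Use the equivalent norm $\|v\|_\lambda=\|\exp(-\lambda t)v\|_r$. Hölder's inequality gives
$$\|\rho\|_\lambda\le c\big(\eta+\lambda^{-(1-1/r)}\big)\|u'-u\|_\lambda. \tag{14}$$
Fix $\eta$ small and $\lambda$ large, so that this coefficient times $\max_t|\Gamma|$ is at most $1/4$. Let $u^+=u+\Gamma De(u)$.

- If $q\le p$, (14) applied to $(u,u^+)$ gives $\|De(u^+)\|_\lambda\le\frac12\|De(u)\|_\lambda$.
- If $q>p$, (14) applied to $(u,u_*)$ gives $\|u^+-u_*\|_\lambda\le\frac12\|u-u_*\|_\lambda$. In particular, $\|u-u_*\|_\lambda\le2\|\Gamma De(u)\|_\lambda$.

In both cases $\|De(u)\|_r\le c\|u-u_*\|_r$. Also $E(u)\le c\|De(u)\|_r$, because the lower derivatives of $e$ vanish at $0$.

Summing the geometrically decreasing steps shows that an iteration (8) with this pair $(D,\Gamma)$, started sufficiently near $u_*$, stays within distance $\eta$ of it. Along this iteration,
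$$R_\nu(w_i)\le c\,2^{-i}R_\nu(w_0),$$
where $c$ is the same for all indices $\nu$ of the pair.

For each such $\nu$, the quantity $R_\nu$ tends to zero along the search inputs, so $\nu$ is eventually used. When $\nu$ is large, its run starts near $u_*$ and satisfies $R_\nu(w_i)\le c\,4^{-\nu}2^{-i}\le2^{-\nu-i}$ for all $i$. This run never stops, a contradiction. ∎

*Proof of Theorem 6.* On $\mathcal T_\Lambda$, the proof of Lemma 1 shows that $E$ is Lipschitz for $\|\cdot\|_*$ on each bounded subset of $L^1$, uniformly over the class. By Step 1 of Theorem 3, the final stage is therefore at most some $N_0(\Lambda,p,r)$.

A tested node of level $m+1$, other than a child of the root, has a passing parent. Its error is thus at most $(m+c)2^{-m}$. So trials with error above $\varepsilon$ occur only at levels $m$ with $2^m\le c\,\varepsilon^{-1}\log\varepsilon^{-1}$.

By the Birman–Solomyak theorem [22], for $r>1$ a bounded subset of $W^{1,r}[0,1]$ is covered by $\exp(c/\eta)$ uniform balls of radius $\eta\le1$. With property 4 of Lemma 3, this shows that $V_j\cap\{J\le N_0\}$ has at most $\exp(c2^j)$ elements. There are at most $N_02^j+1$ budgets at level $j$. Hence there are at most $\exp(c2^m)$ nodes up to level $m$ in all these stages, which proves part 1.

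For part 2, it suffices to use one input and one output. Let $n=\lfloor1/(512\varepsilon)\rfloor\ge8$. Divide $[0,1/2]$ into $n$ equal intervals. On each, take the tent function with slopes $\pm1$, whose area is $1/(16n^2)$.

The Varshamov–Gilbert bound [23, Lemma 2.9] provides at least $2^{n/8}$ binary words of length $n$ at mutual Hamming distance at least $n/8$. The corresponding sums $\gamma$ of tents are at mutual $L^1$-distance at least $1/(128n)\ge4\varepsilon$. For each $\gamma$, consider
$$\dot x_1=u,\qquad \dot x_2=|x_1-\gamma(t)|,\qquad y=\chi(t)\min\{|x_2|,2\varepsilon\},\qquad y_d=0.$$
This task belongs to $\mathcal T_\Lambda$, with desired input $\dot\gamma$.

The output is $2\varepsilon\chi$ unless $\int_0^{1/2}|x_1-\gamma|<2\varepsilon$. For a given input, this inequality holds for at most one $\gamma$. Supply the output $2\varepsilon\chi$ to the law in every trial. After fewer than $2^{n/8}$ trials, some $\gamma$ is consistent with all the data, and every one of those trials has error $2\varepsilon$. ∎

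## V. Illustrative Examples

*Example 1 (vanishing error implies neither trackability nor input convergence).* Consider the nonholonomic integrator
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1,\qquad y=x,\qquad x(0)=0.$$
The trajectory $y_d=(0,0,t)$ is not trackable. Nevertheless, the unbounded inputs $\sqrt k(\cos kt,\sin kt)$ make the error tend to zero.

The trajectory $y_d=0$ is realizable. The bounded inputs $(\cos kt,\sin kt)$ make the error tend to zero, but do not converge in $L^1$. Under the law of Theorem 3 with $X=L^2$, the inputs are unbounded for the first trajectory and converge in $L^2$ to zero for the second.

*Example 2 (approximate trackability is not enough).* Consider
$$\dot x=\psi(t)u,\qquad y=\chi(t)\varphi(x),\qquad x(0)=0,\qquad y_d=0,$$
with $\varphi\ge0$ Lipschitz. Then $E(u_k)=\varphi(z_k)$, where $z_k=\int_0^1\psi u_k$. We show that no law achieves $E(u_k)\to0$ whenever $\inf_uE(u)=0$.

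Suppose one does. If $\inf\varphi>0$, its values $z_k$ must be dense in $\mathbb R$. Otherwise we could lower $\varphi$ to zero inside an unvisited interval without changing any trial.

Now start with $\varphi=1$. At step $j$, wait for a new trial with $z_k\in[0,1]$. Then add a $1$-Lipschitz dip down to $2^{-j}$, located to the right of $1$, of all visited points and of all earlier dips. The limiting function has infimum zero, but $E(u_k)=1$ infinitely often, a contradiction.

Thus trackability cannot be weakened to approximate trackability, even if only output convergence is required.

## VI. Conclusions

For unknown control-affine plants satisfying C1) and C2), trackability alone is sufficient for learning in every separable input space with the Fatou property and a uniformly integrable unit ball. Under the last condition, the first two are also necessary for measurable universal laws. In particular, the FCS approach of [4] extends to $L^r$ exactly for $1<r<\infty$, and does not extend in the uniform norm.

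The law establishes what can be learned, and Theorem 6 shows that its exponential worst-case cost is unavoidable. Plants that are nonaffine in the input, and input spaces other than $L^1$ that satisfy C3) and C4) but not C5), are left open.

## Appendix

*Proof of Lemma 1.* Suppose the solution $x$ for $u$ exists on $[0,t_1]$. Let $x'$ be the solution for $v$, and let $G(s)=g(s,x(s))$, which is absolutely continuous. Then
$$x'(t)-x(t)=\int_0^t[f(s,x')-f(s,x)]\,ds+\int_0^t[g(s,x')-g(s,x)]v\,ds+\int_0^tG\,(v-u)\,ds.$$
Integration by parts bounds the last term by $(\max|G|+\int|\dot G|)\|v-u\|_*$. While $|x'-x|\le1$, the first two terms are bounded by $c\int_0^t(1+|v|)|x'-x|$. Gronwall's inequality gives
$$|x'-x|\le c\exp\big(c(1+M)\big)\|v-u\|_*.$$
For small $\|v-u\|_*$, this bound is below $1$. So $x'$ exists on $[0,t_1]$ and the bound holds there. Local Lipschitz continuity of $h$ gives the output estimate.

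If $E(u)<\infty$, take $t_1=1$. Otherwise, C2) allows us to choose $t_1$ with $|e(t_1)|$ arbitrarily large, which gives $E(v_j)\to\infty$. ∎

*Proof of Lemma 2.* Let $\bar B$ be the $L^1$-closure of the unit ball. Under C4), $X=\bigcup_nn\bar B$ is $F_\sigma$.

If $X$ is a countable union of $L^1$-closed sets, Baire's theorem in $X$ shows that one of them contains a ball of $X$. Hence $\bar B\subset X$. Since $\bar B$ is closed, bounded, convex and symmetric in $L^1$, its gauge is a complete norm on $X$. It is dominated by the original norm, so the two are equivalent by the open mapping theorem.

Finally, an $L^1$-closed unit ball clearly implies C4). ∎

*Proof of Lemma 3.* By Lemma 2, assume that the unit ball is closed in $L^1$. It is convex and uniformly integrable, so it is weakly compact by the Dunford–Pettis theorem. Its primitives are equicontinuous, so it is compact for $\|\cdot\|_*$.

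Choose increasing finite-dimensional subspaces $Y_j$ with dense union in $X$, and put
$$J(v)=\|v\|_X+\sum_{j\ge1}2^{-j}\operatorname{dist}_X(v,Y_j).$$
This is an equivalent norm. Every term is lower semicontinuous for $\|\cdot\|_*$ on bounded sets. For the distance terms, this follows by passing to a convergent subsequence of nearest points in $Y_j$. Property 1 follows.

Under the hypotheses of property 2, lower semicontinuity of all the terms forces $\operatorname{dist}_X(v_k,Y_j)\to\operatorname{dist}_X(w,Y_j)$ for each $j$. These limits tend to zero as $j\to\infty$. So the bounded sequence $\{v_k\}$ is totally bounded in $X$, and its only possible cluster point is $w$.

To construct $V_m$, start with the compact set $\{J\le m\}$. Select a minimizer of $J$ in the remaining set, delete its open $\|\cdot\|_*$-ball of radius $2^{-m}$, and repeat. Compactness makes the process finite, and the selected points satisfy property 4. Each $w$ with $J(w)\le m$ is deleted by a point selected while $w$ was still available. That point has $J$-value at most $J(w)$, which proves property 3. ∎

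## References

[1] S. Arimoto, S. Kawamura, and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Syst.*, vol. 1, pp. 123–140, 1984.

[2] J.-X. Xu, "A survey on iterative learning control for nonlinear systems," *Int. J. Control*, vol. 84, pp. 1275–1294, 2011.

[3] D. Meng and Y. Wu, "Control design for iterative methods in solving linear algebraic equations," *IEEE Trans. Autom. Control*, vol. 67, pp. 5039–5054, 2022.

[4] D. Meng and J. Zhang, "Fundamental trackability problems for iterative learning control," *IEEE/CAA J. Autom. Sinica*, vol. 10, pp. 1933–1950, 2023; arXiv:2203.10497.

[5] Y. Wu and D. Meng, "Data-based trackability criteria and control design for disturbed learning systems," *Automatica*, vol. 155, art. 111113, 2023.

[6] S. Zamorano and E. Zuazua, "Tracking controllability for finite-dimensional linear systems," arXiv:2407.18641, 2024.

[7] H.-S. Ahn, C.-H. Choi, and K.-B. Kim, "Iterative learning control for a class of nonlinear systems," *Automatica*, vol. 29, pp. 1575–1578, 1993.

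[8] D. Meng and K. L. Moore, "Contraction mapping-based robust convergence of iterative learning control with uncertain, locally Lipschitz nonlinearity," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 50, pp. 442–454, 2020.

[9] J.-X. Xu and R. Yan, "Iterative learning control design without a priori knowledge of the control direction," *Automatica*, vol. 40, pp. 1803–1809, 2004.

[10] Z. Li, Y. Xu, Y. Tan, and D. Oetomo, "Data-driven optimisation-based point-to-point iterative learning control with faster convergence," arXiv:2612.18313, 2026.

[11] S. Z. Khong, D. Nešić, and M. Krstić, "Iterative learning control based on extremum seeking," *Automatica*, vol. 66, pp. 238–245, 2016.

[12] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, pp. 87–91, 1985.

[13] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, pp. 843–847, 1997.

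[14] B. O. Shubert, "A sequential method seeking the global maximum of a function," *SIAM J. Numer. Anal.*, vol. 9, pp. 379–388, 1972.

[15] C. Malherbe and N. Vayatis, "Global optimization of Lipschitz functions," in *Proc. ICML*, 2017; arXiv:1703.02628.

[16] C. G. Jockusch and R. I. Soare, "$\Pi^0_1$ classes and degrees of theories," *Trans. Amer. Math. Soc.*, vol. 173, pp. 33–56, 1972.

[17] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*. Longman, 1993.

[18] J. Bourgain and H. P. Rosenthal, "Applications of the theory of semi-embeddings to Banach space theory," *J. Funct. Anal.*, vol. 52, pp. 149–188, 1983.

[19] R. Dougherty and A. S. Kechris, "The complexity of antidifferentiation," *Adv. Math.*, vol. 88, pp. 145–169, 1991.

[20] D. Angeli and E. D. Sontag, "Forward completeness, unboundedness observability, and their Lyapunov characterizations," *Syst. Control Lett.*, vol. 38, pp. 209–217, 1999.

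[21] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[22] M. Š. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sb.*, vol. 2, pp. 295–317, 1967.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
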